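\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Algebraic independence, as functions of $N$ and $\Gamma$, of the higher moments of the one-component plasma on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For the two-dimensional one-component plasma of $N$ particles on a sphere at coupling $\Gamma$, the zeroth and second moments of the truncated pair correlation function are rational functions of $N$ and $\Gamma$. T\'ellez and Forrester, who found the second of these sum rules, saw no way to extend it to higher moments. We prove that it has no algebraic extension valid for all $N$ and $\Gamma$: the moments of order $4,6,8,\dots$ and the cumulants of the energy are algebraically independent over $\mathbb C(N,\Gamma)$, even when $\Gamma$ is restricted to the even integers. At fixed $N$, each of these moments is a rational function of $\Gamma$ if $N\le3$ and a transcendental function if $N\ge4$. The independence is obtained from an explicit scaling limit near the negative coupling at which the system collapses.
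\end{abstract}

\noindent Key words: one-component plasma; sum rules; negative temperature; differential transcendence.

\section{Introduction}

The two-dimensional one-component plasma (2dOCP) on a sphere of radius $R$ consists of $N\ge2$ equal charges $q$, with a logarithmic pair potential, in a uniform background of opposite charge and density $\rho_b=N/(4\pi R^2)$. We specify the positions by unit vectors $\x=(x_1,\dots,x_N)$, and write $\sigma$ for the uniform probability measure on the unit sphere. Up to a constant, the Boltzmann factor at coupling $\Gamma=q^2/(k_BT)$ is $\Phi^s$, where
\begin{equation}
s=\frac\Gamma2,\qquad \Phi=\prod_{1\le j<k\le N}t_{jk},\qquad t_{jk}=t(x_j,x_k)=\frac{1-x_j\cdot x_k}{2}.
\end{equation}
The corresponding average is denoted $\langle\cdot\rangle$. The configuration integral and its logarithmic derivatives are
\begin{equation}
Z_N(s)=\int\Phi^s\,d\sigma^N,\qquad \kappa_k=\frac{d^k}{ds^k}\log Z_N(s)\quad(k\ge1).
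\end{equation}
Apart from the choice of unit and origin, the $\kappa_k$ are the cumulants of the energy. The first two give the internal energy and the specific heat.

Let $h$ be the total correlation function. Following T\'ellez and Forrester \cite{TF12}, we normalise its moments as
\begin{equation}\label{I}
\hat I_{2n}=\rho_b\Big(\frac{\pi\Gamma\rho_b}{2}\Big)^n\int\Big(2R\sin\frac\theta2\Big)^{2n}h(\theta)\,dS
=(Ns)^n\Big((N-1)\langle t_{12}^n\rangle-\frac N{n+1}\Big).
\end{equation}
In the infinite fluid, four of these are fixed by sum rules \cite{Ma88,KMST00},
\begin{equation}\label{bulk}
\hat I_0=-1,\qquad \hat I_2=-1,\qquad \hat I_4=\Gamma-4,\qquad \hat I_6=\tfrac34(\Gamma-6)(8-3\Gamma).
\end{equation}
The first is exact for every $N$. It was discovered in \cite{TF12}, by differentiating with respect to $R$ in stereographic coordinates, that the second also has an exact finite $N$ form,
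\begin{equation}\label{TF}
\hat I_2=-\frac{N\Gamma}{(N-1)\Gamma+4}.
\end{equation}

For the higher moments no such formula was found, and the authors remarked that the simplification behind (\ref{TF}) appears to be confined to $n=1$. They turned instead to exact numerical computation at $\Gamma=4,6,8$ and to a diagrammatic approximation. There are nonetheless reasons to hope for more. The last two rules in (\ref{bulk}) are polynomial in $\Gamma$, all the moments are rational in $N$ at $\Gamma=2$, and the approximation in \cite{TF12} to the third Legendre coefficient of $h$ is rational in $N$ and $\Gamma$. An exact rule might also link several moments, or link them to thermodynamic quantities. We know of no earlier result that excludes any of these possibilities. Our aim is to show that (\ref{TF}) is the last algebraic sum rule valid for all $N$ and $\Gamma$.

For a single moment the question can be settled at each $N$.

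\begin{theorem}\label{T1}
Let $n\ge2$. For $N=2$ and $N=3$, $\hat I_{2n}$ is a rational function of $\Gamma$. For each $N\ge4$, there is no nonzero complex polynomial $\PP$ such that $\PP(\Gamma,\hat I_{2n})=0$ for all sufficiently large even $\Gamma$.
\end{theorem}

After some preliminary material in Section \ref{S2}, this is proved in Section \ref{S3}. A Mayer graph on four particles contributes a multiple of $\zeta(3)$ to the high temperature expansion, and Ap\'ery's theorem \cite{Ap79} then applies. Our main result concerns relations among any number of moments and cumulants.

\begin{theorem}\label{T2}
For $d\ge2$ let $X=(\hat I_4,\hat I_6,\dots,\hat I_{2d},\kappa_1,\dots,\kappa_d)$.

\smallskip\noindent{\rm(i)} Given $d$ and $D$ there is an $N_0$ with the following property. For each $N\ge N_0$, no nonzero complex polynomial $\PP$ of total degree at most $D$ satisfies $\PP(\Gamma,X)=0$ for all sufficiently large even $\Gamma$.

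\smallskip\noindent{\rm(ii)} For each $\Gamma>0$ outside a countable set, and each $d$, no nonzero complex polynomial $\PP$ satisfies $\PP(N,X)=0$ for all sufficiently large $N$.
\end{theorem}

The coefficients of $\PP$ may depend arbitrarily on $N$ in (i), and on $\Gamma$ in (ii). Part (i) classifies the polynomial identities among $N$, $\Gamma$, the moments and the cumulants that hold for all $N$ and all even $\Gamma$: each of them becomes trivial once $\hat I_0=-1$ and (\ref{TF}) are substituted.

To prove Theorem \ref{T2} we continue a supposed identity to negative $\Gamma$, where the model is the point vortex gas at negative temperature \cite{CLMP92,Ki93}. The configuration integral converges for $\Gamma>-4/N$. Within $\OO(N^{-2})$ of this collapse point, the dilations used to derive (\ref{TF}) have a free energy cost of order one, and the empirical measure converges to a random conformal image of $\sigma$. We compute its law in Section \ref{S4}. The connection between this temperature and conformal geometry goes back at least to Kiessling \cite{Ki00}. Removing the conformal symmetry by a constraint on the centre of mass is an idea used by Andreasson, Berman and Svensson \cite{ABS25}. Our Lemma \ref{L4} is a mean field limit of the kind studied in these works, and we prove it in the form that we need.

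In Section \ref{S5} the limiting moments and cumulants are reduced to derivatives and antiderivatives of the function $\int_0^\infty e^{-y(r\coth r-1)}dr$. The appendix shows that this function satisfies no algebraic differential equation, and Theorem \ref{T2} follows. Section \ref{S6} discusses the restrictions in the theorem.

\section{Preliminary material}\label{S2}

\subsection{Legendre coefficients}
Let $P_l$ be the Legendre polynomials and put $U_l=\langle P_l(x_1\cdot x_2)\rangle$. The moments are obtained from these by
\begin{equation}\label{leg}
\langle t_{12}^n\rangle=\sum_{l=0}^n(-1)^l\frac{(2l+1)\,n!^2}{(n-l)!\,(n+l+1)!}\,U_l .
\end{equation}
Here $U_0=1$, and (\ref{TF}) is equivalent to
\begin{equation}\label{U1}
U_1=-\frac{s}{(N-1)s+2}.
\end{equation}

\subsection{Continuation to negative coupling}
If $x$ has law $\sigma$ and $x'$ is fixed, then $t(x,x')$ is uniform on $[0,1]$. The inequality of the arithmetic and geometric means gives, for real $s$,
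$$
\Phi^{s}\le\frac1N\sum_{j=1}^N\prod_{k\ne j}t_{jk}^{Ns/2},
$$
and the right hand side is integrable when $s>-2/N$. Thus $\int F\Phi^sd\sigma^N$ is analytic in ${\rm Re}\,s>-2/N$ for bounded $F$. The moments and cumulants are therefore real analytic on $(-2/N,\infty)$, and (\ref{U1}) holds on this interval.

\begin{lemma}\label{L1}
Fix $N$. A polynomial identity among $s$, the moments and the cumulants which holds for all large integers $s$ holds for all real $s>-2/N$.
\end{lemma}

\begin{proof}
After multiplication by a power of $Z_N$, the expression is a polynomial in $s$ and in integrals $\int t_{12}^n(\log\Phi)^k\Phi^sd\sigma^N$. Since $0\le\Phi\le1$, these integrals are bounded for ${\rm Re}\,s\ge1$. By Carlson's theorem, an analytic function of polynomial growth in a right half plane which vanishes at all large integers is zero.
\end{proof}

\subsection{Conformal maps of the sphere}\label{S23}
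Regard the sphere as the boundary of the Poincar\'e ball with centre $o$, so that $\GG={\rm PSL}_2(\mathbb C)$ acts on both. For the point $a$ at hyperbolic distance $r$ from $o$ in the direction $\xi$, the Busemann function is
\begin{equation}\label{beta}
\beta(a,x)=\log(\cosh r-x\cdot\xi\sinh r)=\log\big(e^rt(x,\xi)+e^{-r}(1-t(x,\xi))\big).
\end{equation}
Its mean over $x$ is
\begin{equation}
W(r)=\int\beta(a,x)\,d\sigma(x)=r\coth r-1.
\end{equation}
To $\gamma\in\GG$ we attach $a=\gamma^{-1}o$, together with its coordinates $r$ and $\xi$. The Jacobian of $\gamma$ at $x$ is $e^{-2\beta(a,x)}$, and
$$
t(\gamma x,\gamma x')=e^{-\beta(a,x)-\beta(a,x')}\,t(x,x').
$$
The image $\gamma_*\sigma$ is a rotation of the probability measure
\begin{equation}
d\sigma_r=(\cosh r-\cos\theta\sinh r)^{-2}\,d\sigma,
\end{equation}
whose centre of mass has length $W'(r)$. We normalise the Haar measure $d\gamma$, which is invariant on both sides, so that $a$ has distribution $\sinh^2r\,dr\,d\sigma(\xi)$.

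Introduce the mean pair energy and the mean Busemann function,
$$
H(\x)=\frac1{N(N-1)}\sum_{j\ne k}\log\frac1{t_{jk}}\ \ge0,\qquad \bar\beta(a,\x)=\frac1N\sum_{j=1}^N\beta(a,x_j).
$$
The transformation rules above give
\begin{equation}\label{cov}
H(\gamma\x)=H(\x)+2\bar\beta(a,\x),
\end{equation}
and they show that the measure $e^{NH}d\sigma^N$ is invariant under $\GG$.

For $N\ge3$ distinct points, $\bar\beta(\cdot,\x)$ is strictly convex along geodesics and tends to infinity at the boundary. Its minimiser $a^*(\x)$ is the conformal barycentre \cite{DE86}, and $a^*(\gamma\x)=\gamma a^*(\x)$. The gradient of $\bar\beta$ at $o$ has length $|\bar x|$, where $\bar x=N^{-1}\sum_jx_j$. The Hessian of a Busemann function has norm one, so
\begin{equation}\label{mean}
|\bar x|\le\dist(o,a^*(\x)).
\end{equation}

\section{Moments at fixed $N$}\label{S3}

\subsection{The cases $N=2$ and $N=3$}
For $N=2$ one has $\langle t_{12}^n\rangle=(s+1)/(s+n+1)$. For $N=3$ we use the known integral \cite{CKOP11} (see \cite[eq.~(3.39)]{DGIL94} for equal exponents)
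$$
\int t_{12}^at_{13}^bt_{23}^c\,d\sigma^3=\frac{a!\,b!\,c!\,(a+b+c+1)!}{(a+b+1)!\,(a+c+1)!\,(b+c+1)!},\qquad a,b,c\ge0,
$$
in which factorials stand for gamma functions. In terms of rising factorials it gives
\begin{equation}\label{N3}
\langle t_{12}^n\rangle=\frac{(s+1)_n\,(3s+2)_n}{\big((2s+2)_n\big)^2}.
\end{equation}
This proves the first assertion of Theorem \ref{T1}. At $\Gamma=4$, (\ref{N3}) gives $\hat I_4=-36/49$ and $\hat I_6=162/49$, in agreement with the tables of \cite{TF12}.

\subsection{The watermelon graph}\label{S32}
For a function of $u=\cos\theta$ write $\overline F=\frac12\int_{-1}^1F\,du$. The pair potential with mean zero, and its convolution powers on the sphere, are
$$
g=-\log t-1,\qquad g^{*k}=\sum_{j\ge1}\frac{2j+1}{(j(j+1))^k}P_j .
$$
For small $z>0$ define
\begin{equation}\label{G}
G=\sum_{j\ge0}\frac{2j+1}{j(j+1)+z}P_j=\frac1z+g-zg^{*2}+z^2g^{*3}-\cdots,\qquad b_l=\overline{P_lG^2}.
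\end{equation}
At $z=Ns$, the numbers $(2l+1)s^2b_l$ are the watermelon coefficients $m_l$ of \cite[\S4]{TF12}.

The function $G$ is the Green function of $-\nabla^2+z$. Put $u=\tanh\tau$ and use primes for derivatives in $\tau$. Then $G''=vG$ with $v=z(1-u^2)$. As $\tau\to-\infty$, $G$ is bounded and $G'\to0$, while $G'\to2$ as $\tau\to+\infty$. The square $Y=G^2$ satisfies $Y'''=4vY'+2v'Y$. Multiply this by $P_l$ and integrate by parts. The only boundary term that survives is $P_lY''\to8$ at $+\infty$, so
$$
\int_{-\infty}^\infty\big(P_l'''-4vP_l'-2v'P_l\big)\,Y\,d\tau=8 .
$$
Now use $P_l''=-l(l+1)(1-u^2)P_l$, together with
$$
(2l+1)P_l'=l(l+1)(P_{l-1}-P_{l+1}),\qquad (2l+1)uP_l=(l+1)P_{l+1}+lP_{l-1}.
$$
The result is the recurrence
\begin{equation}\label{rec}
e_{l+1}b_{l+1}-e_lb_{l-1}=4(2l+1),\qquad e_l=l^2(l^2-1+4z),\qquad l\ge0.
\end{equation}

Since $e_0=0$, it follows that $b_l\in\mathbb Q(z)$ for all odd $l$. The first two values, $b_1=1/z$ and $b_3=(1+3z)/(3z(2+z))$, reproduce $m_1$ and $m_3$ of \cite{TF12}. For even $l$ we start from
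$$
b_0=\sum_{j\ge0}\frac{2j+1}{(j(j+1)+z)^2}=\frac1{z^2}+1-4\big(\zeta(3)-1\big)z+\OO(z^2),
\qquad b_2=\frac{3+zb_0}{3+4z},
$$
and note that $e_l>0$ at $z=0$ when $l\ge2$. Also, by (\ref{G}), for $l\ge1$
$$
b_l=\frac2{z(l(l+1)+z)}+\overline{P_lg^2}-2z\,\overline{P_l\,g\,g^{*2}}+z^2\,\overline{P_l\big((g^{*2})^2+2g\,g^{*3}\big)}+\OO(z^3).
$$
Comparing coefficients, we conclude that for $l\ge1$
\begin{equation}\label{zeta}
\overline{P_lg^2}\in\mathbb Q,\qquad \overline{P_l\,g\,g^{*2}}\in\mathbb Q,\qquad
\overline{P_l\big((g^{*2})^2+2g\,g^{*3}\big)}\in\mathbb Q-\eta_l\,\zeta(3).
\end{equation}
Here $\eta_l=0$ for odd $l$, while $\eta_l$ is a positive rational for even $l$, with $\eta_2=4/3$.

\subsection{The case $N\ge4$}
Let $l\ge1$. The coefficient of $s^4$ in the Taylor series of $U_l$ is $1/4!$ times the sum, over ordered lists of four pairs of particles, of the joint cumulant under $\sigma^N$ of $P_l(x_1\cdot x_2)$ and the four corresponding values of $g$. Represent each term by a multigraph with four $g$ edges and a marked edge $\{1,2\}$.

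Two sets of edges that share at most one vertex carry independent variables, by rotation invariance. A term therefore vanishes unless its graph is connected and has no cut vertex. Such a graph has at most five vertices, so
$$
[s^4]\,U_l=\sum_{p=2}^5\binom{N-2}{p-2}A_p,
$$
where $A_p$ is the contribution of the graphs with vertex set $\{1,\dots,p\}$. By the formulas for $N=2$ and $N=3$, both $A_2$ and $A_3$ are rational.

For $p=5$ the graph is a pentagon. For $p=4$ it is a square with either a diagonal or a doubled side. In each case, every nontrivial partition of the edges has a part with a vertex of degree one, and the product over that part has mean zero. Each cumulant is thus the integral of the product over all five edges.

A pentagon gives $(l(l+1))^{-4}$. When $p=4$ and the $g$ edges do not form a square, integrating out the vertices of degree two leaves a rational multiple of $\overline{P_lg^2}$ or of $\overline{P_l\,g\,g^{*2}}$. There remain the three squares of $g$ edges on $\{1,2,3,4\}$, each listed $4!$ times. The vertices 1 and 2 are opposite in one of them and adjacent in two, so together they give the last quantity in (\ref{zeta}). Hence
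\begin{equation}\label{s4}
[s^4]\,U_l\in\mathbb Q-\binom{N-2}2\eta_l\,\zeta(3).
\end{equation}
In (\ref{leg}) the coefficients with $l$ even are all positive, so these multiples of $\zeta(3)$ cannot cancel. Since $\zeta(3)$ is irrational \cite{Ap79}, the coefficient $[s^4]\langle t_{12}^n\rangle$ is irrational whenever $N\ge4$ and $n\ge2$.

Suppose now that a relation as in Theorem \ref{T1} holds. By Lemma \ref{L1} and (\ref{I}), $\langle t_{12}^n\rangle$ is algebraic over $\mathbb C(s)$. For a nonnegative real analytic $\Phi\not\equiv0$ on a compact connected analytic manifold, the integral of $\Phi^s$ against a smooth density continues meromorphically to all $s\in\mathbb C$ \cite{At70}. So $\langle t_{12}^n\rangle$ is both algebraic and meromorphic in the plane, and is therefore a rational function.

At positive integers $s$ its values are rational, being ratios of integrals of polynomials with rational coefficients against $\sigma^N$. It follows that $\langle t_{12}^n\rangle\in\mathbb Q(s)$, and so all its Taylor coefficients at $s=0$ are rational. This contradiction completes the proof of Theorem \ref{T1}.

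\section{Scaling limit at the collapse point}\label{S4}

We now take
\begin{equation}\label{sy}
s=s_N(y):=-\frac2{N-1}+\frac y{N(N-1)},\qquad\text{so that}\qquad \Phi^s=e^{NH}e^{-yH/2}.
\end{equation}
The range $s>-2/N$ corresponds to $y>2$. Write $\mu_N=N^{-1}\sum_j\delta_{x_j}$ for the empirical measure. In this section $N$ is large and $C$ denotes an absolute constant.

\subsection{Factoring out the conformal group}
Under $\sigma^N$, the function $\bar\beta(\cdot,\x)$ converges in probability to $W$, uniformly on compact sets. By convexity, $a^*(\x)\to o$ in probability. We can therefore choose $r_N\to0$, with $0<r_N\le1/10$, such that the set of centred configurations
$$
\Omega_N=\{\x:\dist(o,a^*(\x))\le r_N\}
$$
has $\sigma^N(\Omega_N)\to1$. Also $H\to1$ in probability under $\sigma^N$, so
\begin{equation}\label{low}
\int_{\Omega_N}e^{NH}d\sigma^N\ge e^{N(1-{\rm o}(1))}.
\end{equation}
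On $\Omega_N$ the particles cannot all collapse to one point, and this improves the integrability.

\begin{lemma}\label{L2}
For $N\ge16$, $\int_{\Omega_N}e^{5NH/4}d\sigma^N\le C^N$.
\end{lemma}

\begin{proof}
Let $V_j=\sum_{k\ne j}\log(1/t_{jk})$, so that $\sum_jV_j=N(N-1)H$. Put $\omega_{jk}=t_{jk}$ if $t_{jk}\ge1/20$, and $\omega_{jk}=0$ otherwise. We have $\sum_kt_{jk}=\frac N2(1-x_j\cdot\bar x)$, and $|\bar x|\le1/10$ on $\Omega_N$ by (\ref{mean}). Thus $\sum_k\omega_{jk}\ge2N/5$ for each $j$, while $\sum_{j,k}\omega_{jk}\le N^2/2$.

Averaging $V_j+V_k$ with the weights $\omega_{jk}$, we find a pair with $t_{jk}\ge1/20$ and
$$
V_j+V_k\ge\tfrac85(N-1)H\ge\tfrac32NH .
$$
So $e^{5NH/4}$ is at most the sum of $e^{5(V_j+V_k)/6}$ over the pairs with $t_{jk}\ge1/20$. For such a pair, each of the other particles contributes the factor $\int t(x,x_j)^{-5/6}t(x,x_k)^{-5/6}d\sigma(x)$. This is bounded, because the two singularities are separated and each is integrable.
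\end{proof}

Let $Q_N$ be the probability measure on $\Omega_N$ proportional to $e^{NH}d\sigma^N$, with average $\langle\cdot\rangle_*$. By H\"older's inequality, Lemma \ref{L2} and (\ref{low}), every $F\ge0$ satisfies
\begin{equation}\label{hol}
\langle F\rangle_*\le C^N\Big(\int F^5\,d\sigma^N\Big)^{1/5}.
\end{equation}

By the equivariance of $a^*$, the Haar measure of $\{\gamma:\gamma^{-1}\x\in\Omega_N\}$ is a finite positive number independent of $\x$. Insert this into an integral against the invariant measure $e^{NH}d\sigma^N$, and substitute $\x\mapsto\gamma\x$. We obtain, with $c_N>0$ depending only on $N$,
\begin{equation}\label{unf}
c_N\int F(\x)\,e^{NH}d\sigma^N=\int_\GG\langle F(\gamma\x)\rangle_*\,d\gamma
\end{equation}
for every $F$ that is nonnegative or integrable.

\subsection{Centred configurations}
Let $H_M$ be defined like $H$, with $\log(1/t)$ replaced by $\min(M,\log(1/t))$.

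\begin{lemma}\label{L3}
Given $L,\delta>0$ there is an $M$ such that $\sigma^N(H-H_M>\delta)\le e^{-LN}$ for all large $N$.
\end{lemma}

\begin{proof}
Fix a positive integer $p$, and put $\Lambda=2\log(2p)+2L+2$ and $M=4p\Lambda$. For a set $S$ of particle labels with $1\le|S|\le p$, let
$$
X_S=\sum_{k\notin S}\ \max_{j\in S}\log\frac1{t_{jk}}.
$$
Then $\int e^{X_S/2}d\sigma^N\le(2p)^N$. By Markov's inequality, outside an event of probability at most $N^pe^{-(L+1)N}$ we have $X_S\le\Lambda N$ for all such $S$. Fix a configuration with this property.

Call $j\ne k$ neighbours if $\log(1/t_{jk})>M$. Taking $|S|=1$ shows that each particle has at most $N/(4p)$ neighbours. Now form $S$ from $p$ independent uniform draws of a label. For a neighbour $j$ of $k$, consider the event that exactly one draw falls among $k$ and its neighbours, and that this draw is $j$. For $N\ge4p$ its probability is at least
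$$
\frac pN\Big(1-\frac1{2p}\Big)^{p-1}\ge\frac p{2N}.
$$
For fixed $k$ these events are disjoint, and on each of them the $k$-th term of $X_S$ is at least $\log(1/t_{jk})$. Averaging over the draws gives
$$
\Lambda N\ge\frac p{2N}\,N(N-1)\,(H-H_M).
$$
Hence $H-H_M\le4\Lambda/p$, which is less than $\delta$ if $p$ is large enough.
\end{proof}

For a probability measure $\mu$ on the sphere, put $\EE(\mu)=\iint\log(1/t)\,d\mu\,d\mu$, and let $\Ent(\mu)$ be its entropy relative to $\sigma$. The logarithmic Hardy--Littlewood--Sobolev inequality \cite{CL92,Be93} states that $\EE(\mu)-\Ent(\mu)\le1$. We use the stable form due to Carlen \cite{Ca25}: there is a $c_0>0$ such that, whenever $\Ent(\mu)<\infty$,
\begin{equation}\label{HLS}
\EE(\mu)-\Ent(\mu)\le1-c_0\inf_{\gamma\in\GG}\|\mu-\gamma_*\sigma\|_{L^1}^2 .
\end{equation}

\begin{lemma}\label{L4}
Under $Q_N$, $\mu_N\to\sigma$ weakly and $H\to1$, both in probability.
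\end{lemma}

\begin{proof}
By (\ref{hol}) and Lemma \ref{L3}, for each $\delta>0$ and all sufficiently large fixed $M$,
\begin{equation}\label{trunc}
Q_N(H-H_M>\delta)\to0 .
\end{equation}
Let $\mathcal A$ be the closed set of measures at distance at least $\epsilon$ from the orbit $\{\gamma_*\sigma\}$ in the bounded Lipschitz metric, which is dominated by the $L^1$ distance. Take $\delta=c_0\epsilon^2/2$.

The truncated functional $\EE_M\le\EE$ is bounded and weakly continuous, and $\EE_M(\mu_N)=H_M+\OO(M/N)$. Sanov's theorem, Varadhan's lemma and (\ref{HLS}) give
$$
\limsup_{N\to\infty}\frac1N\log\int_{\mu_N\in\mathcal A,\ H\le H_M+\delta}e^{NH}d\sigma^N
\le\delta+\sup_{\mathcal A}(\EE_M-\Ent)\le1-\delta .
$$
With (\ref{low}) and (\ref{trunc}), this shows that $Q_N(\mu_N\in\mathcal A)\to0$. So $\mu_N$ approaches the orbit.

The centre of mass of $\mu_N$ tends to zero by (\ref{mean}). That of $\sigma_r$ has length $W'(r)$, which is positive and increasing for $r>0$. Therefore $\mu_N\to\sigma$. Finally $H_M\to\EE_M(\sigma)=1-e^{-M}$, and (\ref{trunc}) gives $H\to1$.
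\end{proof}

\subsection{Limiting form of the averages}

\begin{proposition}\label{P1}
Let $\Psi$ be a weakly continuous function of probability measures on the sphere. Then, locally uniformly in ${\rm Re}\,y>2$,
\begin{equation}\label{lim}
\lim_{N\to\infty}c_N\int\Psi(\mu_N)\,\Phi^{s_N(y)}d\sigma^N=e^{-y/2}\int_\GG\Psi(\gamma_*\sigma)\,e^{-yW(r)}\,d\gamma .
\end{equation}
In particular, for real $y>2$ the empirical measure converges in law to a uniformly rotated $\sigma_r$, where $r$ has density proportional to $\sinh^2r\,e^{-yr\coth r}$.
\end{proposition}

\begin{proof}
By (\ref{sy}), (\ref{unf}) and (\ref{cov}), the expression under the limit equals
$$
\int_\GG\big\langle\Psi(\gamma_*\mu_N)\,e^{-yH/2-y\bar\beta(a,\x)}\big\rangle_*\,d\gamma .
$$
For fixed $\gamma$ the quantity being averaged is bounded. By Lemma \ref{L4} its average tends to $\Psi(\gamma_*\sigma)e^{-y/2-yW(r)}$.

Put $y_0={\rm Re}\,y$. By (\ref{beta}), $\beta(a,x)\ge r+\log t(x,\xi)$. For $N\ge10y_0$, Jensen's inequality and (\ref{hol}) then give
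$$
\big\langle e^{-y_0\bar\beta}\big\rangle_*\le e^{-y_0r}\Big\langle\prod_jt(x_j,\xi)^{-1/10}\Big\rangle_*^{10y_0/N}\le C^{y_0}e^{-y_0r}.
$$
This is integrable against $\sinh^2r\,dr$ when $y_0>2$. Since $H\ge0$ and $\Psi$ is bounded, dominated convergence gives (\ref{lim}) pointwise. Vitali's theorem makes the convergence locally uniform.
\end{proof}

Apply this with $\Psi(\mu)=\iint P_l(x\cdot x')\,d\mu\,d\mu$, for which $\langle\Psi(\mu_N)\rangle=U_l+\OO(1/N)$. Define
\begin{equation}\label{J}
\phi_l(r)=\int P_l(\cos\theta)\,d\sigma_r,\qquad J_l(y)=\int_0^\infty\phi_l(r)^2\sinh^2r\;e^{-yW(r)}\,dr .
\end{equation}
The addition theorem gives $\Psi(\gamma_*\sigma)=\phi_l(r)^2$. Derivatives in $y$ converge too, so for real $y>2$ and $s=s_N(y)$,
\begin{equation}\label{limits}
U_l\to\frac{J_l(y)}{J_0(y)},\qquad
\frac{\kappa_k}{(N(N-1))^k}\to\frac{d^k}{dy^k}\Big(\log J_0(y)-\frac y2\Big).
\end{equation}

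\section{Independence of the higher moments}\label{S5}

\subsection{The limiting functions}
Write $c=\coth r$, $w=\sinh^2r$ and $\phi=\phi_1=c-r/w$. With primes now denoting derivatives in $r$,
$$
W'=\phi,\quad c'=-\frac1w,\quad w'=2wc,\quad (w\phi)'=2w,\quad c^2=1+\frac1w,\quad W=w(1-c\phi).
$$
For $y$ large, let $\LL[F]=\frac12\int F\,e^{-yW}dr$, where the contour is the whole real line with a small detour above $r=0$. If $F$ is even and regular at the origin, this is the integral of $Fe^{-yW}$ over $(0,\infty)$. Integration by parts gives
\begin{equation}\label{ibp}
\LL[\phi F]=y^{-1}\LL[F'].
\end{equation}
Define $K_j(y)=\LL[w^j]$ for $j\in\mathbb Z$, so that $J_0=K_1$. We have $-dK_j/dy=K_{j+1}-\LL[\phi\,cw^{j+1}]$ and $(cw^{j+1})'=(2j+2)w^{j+1}+(2j+1)w^j$. Thus (\ref{ibp}) yields
\begin{equation}\label{ladder}
(y-2j-2)\,K_{j+1}=(2j+1)K_j-y\,\frac{dK_j}{dy}.
\end{equation}

\begin{lemma}\label{L5}
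The functions $K_j$, $j\in\mathbb Z$, are algebraically independent over $\mathbb C(y)$.
\end{lemma}

\begin{proof}
By (\ref{ladder}), $K_j,\dots,K_{j+p}$ are obtained from $K_j$ and its first $p$ derivatives by an invertible linear map over $\mathbb C(y)$. A dependence would therefore give an algebraic differential equation for some $K_j$ with $j\le0$. This $K_j$ and its derivatives would then generate a field of finite transcendence degree, containing $K_0$ and all its derivatives. That contradicts Proposition \ref{PA} of the appendix.
\end{proof}

It remains to express the $J_l$ in terms of the $K_j$. From (\ref{J}),
$$
\phi_l=\frac{c^2-1}2\int_{-1}^1\frac{P_l(u)}{(c-u)^2}\,du .
$$
Expanding $P_l(u)$ about $u=c$ shows that $\phi_l=A\phi+B$, where $A=dP_l(c)/dc$ and $B$ is a polynomial in $c$ with the parity of $l$. As $r\to0$ we have $c\to\infty$, $\phi=\OO(1/c)$ and $|\phi_l|\le1$. Hence $\deg B\le l-2$ for $l\ge2$. Applying (\ref{ibp}) to $J_l=\LL[w(A\phi+B)^2]$ until $\phi$ has been eliminated gives
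\begin{equation}\label{red}
J_l=\frac1{y^2}\LL\big[w^{-1}\partial_c^2(A^2)\big]+\frac2y\LL\big[wA^2+2wcAB-\partial_c(AB)\big]+\LL\big[wB^2\big].
\end{equation}

For $l=1$ we have $A=1$ and $B=0$. The first term is absent and $J_1=(2/y)J_0$, which is the limit of the sum rule (\ref{U1}).

For $l\ge2$ the first term is present. An even polynomial in $c$ of degree $2i$ is a polynomial in $1/w$ of degree $i$. Since $A^2$ has degree $2l-2$, the first term contains $w^{1-l}$ with a nonzero coefficient, while the other terms contain no power below $w^{2-l}$. Thus
\begin{equation}\label{tri}
J_l=\frac{\alpha_l}{y^2}K_{1-l}+\sum_{j=2-l}^1\alpha_{lj}(y)K_j,\qquad l\ge2,
\end{equation}
with $\alpha_l\ne0$ and $\alpha_{lj}\in\mathbb C(y)$. For example, $J_2=18y^{-2}K_{-1}+6y^{-1}K_0+(4-6y^{-1})K_1$.

\begin{proposition}\label{P2}
The limits in (\ref{limits}) with $l\ge2$ and $k\ge1$ are algebraically independent over $\mathbb C(y)$.
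\end{proposition}

\begin{proof}
By Lemma \ref{L5} we may treat the $K_j$ as indeterminates. By (\ref{ladder}), the $k$-th derivative of $\log K_1$ is a rational function of $y,K_1,\dots,K_{k+1}$ of degree exactly one in $K_{k+1}$. By (\ref{tri}), $J_l/J_0$ is a rational function of $y,K_{1-l},\dots,K_1$ of degree exactly one in $K_{1-l}$. List finitely many of the limits, first by increasing $k$ and then by increasing $l$. Each involves an indeterminate that is absent from all its predecessors, so it is transcendental over them.
\end{proof}

\subsection{Return to finite $N$}
Let $Y_N(y)$ be the vector with entries $U_2,\dots,U_d$ and $\kappa_k/(N(N-1))^k$, $1\le k\le d$, evaluated at $s=s_N(y)$. By (\ref{limits}) and Proposition \ref{P2}, it converges for $y>2$ to a vector $Y_\infty(y)$ which satisfies no polynomial relation over $\mathbb C(y)$.

By (\ref{I}), (\ref{leg}) and $U_1=-Ns/y$, the vector $X$ of Theorem \ref{T2} is an affine function of $Y_N$. Its coefficients are rational in $N$ and $y$, and become polynomial in $y$ on multiplication by $y$. Its linear part is triangular, and is invertible when $s\ne0$.

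\begin{proof}[Proof of Theorem \ref{T2}{\rm(i)}]
Suppose that a relation of degree at most $D$ exists for infinitely many $N$. By Lemma \ref{L1} it holds at $s=s_N(y)$ for all $y>2$. Change variables as above and multiply by $y^D$. We obtain nonzero polynomials $\PP_N$, of degree bounded in terms of $d$ and $D$, such that $\PP_N(y,Y_N(y))=0$.

Normalise each so that its largest coefficient has modulus one. A subsequence converges to a nonzero polynomial $\PP_\infty$, and $\PP_\infty(y,Y_\infty(y))=0$ for all $y>2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}{\rm(ii)}]
Fix $d$, $D$ and $N_1$. It suffices to show that only countably many $s>0$ admit a relation of degree at most $D$ valid for all $N\ge N_1$. Form the matrix whose row $N$, for $N\ge N_1$, lists the monomials of degree at most $D$ in $(N,X)$. A relation at $s$ is a vector in the kernel of this matrix.

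Suppose that there is one for uncountably many $s$. The maximal minors are real analytic in $s$, so they all vanish identically. Apply Cramer's rule to a largest minor that is not identically zero. This produces a kernel vector, not identically zero, whose entries are polynomials in the entries of finitely many rows. They are therefore analytic on a fixed interval $(-s_0,\infty)$ with $s_0>0$. We thus have a nonzero function $\PP(s,N,X)$, analytic in $s$ and polynomial in $(N,X)$, which vanishes on the plasma values for $N\ge N_1$ and $s>0$. For large $N$ it vanishes for all $s>-2/N$, by continuation.

Now $s_N(y)$ is a power series in $1/N$ without constant term, whose coefficients are polynomials in $y$. The change of variables therefore gives
$$
y^D\,\PP(s,N,X)=\sum_{i\ge i_0}N^{-i}\,\PP_i(y,Y),
$$
where the $\PP_i$ are polynomials of degree at most $D$ in $Y$. For bounded $y$ and $Y$, the series converges uniformly when $N$ is large. If $N$ is regarded as a continuous variable, the map $(N,y,Y)\mapsto(N,s,X)$ is locally invertible for $s\ne0$. So the $\PP_i$ are not all zero, and we may assume $\PP_{i_0}\ne0$. Set $Y=Y_N(y)$, multiply by $N^{i_0}$ and let $N\to\infty$. This gives $\PP_{i_0}(y,Y_\infty(y))=0$, again a contradiction.
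\end{proof}

\section{Conclusion}\label{S6}

Charge neutrality and the second moment rule of \cite{TF12} account for every polynomial identity among the moments and the energy cumulants of the 2dOCP on the sphere that is valid for all $N$ and $\Gamma$. In particular, the fourth and sixth moment rules in (\ref{bulk}) have no algebraic finite $N$ versions of this kind. From four particles on, no single higher moment is an algebraic function of $\Gamma$.

Neither restriction in Theorem \ref{T2} can simply be dropped. At fixed $N$, the twisted de Rham cohomology attached to $\Phi^s$ has finite dimension over $\mathbb C(s)$ \cite{LS91}, so sufficiently many moments are always linearly dependent over $\mathbb C(\Gamma)$. The threshold $N_0$ must therefore depend on $(d,D)$, and our argument gives no estimate for it. The exceptional set in part (ii) contains $\Gamma=2$. We have not determined its other elements, if there are any. In particular it remains open whether $\hat I_4$ is a rational function of $N$ at a prescribed coupling such as $\Gamma=4$.

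\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we study the function $K_0(y)=\int_0^\infty e^{-y(r\coth r-1)}dr$, $y>0$. With $p=e^{-2r}$ we have $r\coth r=r+2rp/(1-p)$, and
$$
\exp\Big(-\frac{2yrp}{1-p}\Big)=1+\sum_{k\ge1}p^k\sum_{i=1}^k\binom{k-1}{i-1}\frac{(-2yr)^i}{i!}.
$$
Multiply by $e^{-yr}$ and integrate term by term. This is permitted, since with absolute values the $k$-th term contributes $\OO(k^{-2})$. The result is
\begin{equation}\label{ser}
e^{-y}K_0(y)=\frac1y-2y\,f(y),\qquad f=\sum_{k\ge1}T_k,\qquad T_k(y)=\frac{(2k-y)^{k-1}}{(2k+y)^{k+1}}.
\end{equation}
The series continues $f$ meromorphically to the whole plane. Far along the negative axis its terms separate into infinitely many independent exponential scales. This allows us to adapt Ostrowski's argument for Dirichlet series \cite{Os20}.

\begin{proposition}\label{PA}
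The function $K_0$ satisfies no algebraic differential equation over $\mathbb C(y)$.
\end{proposition}

\begin{proof}
Otherwise $f$ satisfies one too, by (\ref{ser}). Write it as $\PP(y,\mathbf f(y))=0$, where $\PP\ne0$ is a polynomial and $\mathbf f=(f,df/dy,\dots,d^mf/dy^m)$. It holds wherever $f$ is regular. Fix a transcendental $\epsilon\in(0,1)$, and put
$$
y_n=\epsilon-2n,\qquad \Theta_n=(4n/\epsilon)^n,\qquad \lambda_j=\frac\epsilon{2j+\epsilon}\quad(j\in\mathbb Z).
$$
Let $\mathbb K$ be the field of germs of functions of $n$ that are meromorphic at infinity.

For fixed $j$ we have $T_{n+j}(y_n)=\Theta_n\lambda_j^n\tau_j(n)$, where
$$
\tau_j(n)=\Big(1+\frac{2j-\epsilon}{4n}\Big)^n\,\frac{(4n+2j-\epsilon)^{j-1}}{(2j+\epsilon)^{j+1}}
$$
is a nonzero element of $\mathbb K$. The logarithmic derivative of $T_k$ is
$$
-\frac{k-1}{2k-y}-\frac{k+1}{2k+y}.
$$
At $k=n+j$ and $y=y_n$ it equals $-n/(2j+\epsilon)+\OO(1)$, and its derivatives in $y$ are rational functions of $n$ of size $\OO(n)$. The contribution of $T_{n+j}$ to $\mathbf f(y_n)$ is therefore $\Theta_n\lambda_j^n\mathbf v_j(n)$, where $\mathbf v_j\in\mathbb K^{m+1}$ has components
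$$
\tau_j(n)\Big(\frac{-n}{2j+\epsilon}\Big)^i\big(1+\OO(1/n)\big),\qquad i=0,\dots,m.
$$
By the Vandermonde determinant, $\mathbf v_1,\dots,\mathbf v_{m+1}$ form a basis of $\mathbb K^{m+1}$.

Next we bound the terms with $|j|>j_0\ge1$. Let $n\ge\max(2,j_0)$, $|y+2n|\le1$ and $k=n+j\ge1$. Then $|2k+y|\ge|j|$ and $|2k-y|\le|2k+y|+5n$, so
$$
|T_k(y)|\le\frac1{j^2}\Big(1+\frac{5n}{|j|}\Big)^{n+|j|}\le\frac{e^{5n}}{j^2}\Big(\frac{6n}{j_0}\Big)^n .
$$
Sum over $j$ and use Cauchy's estimates. With an absolute constant $C$, we get for each fixed $j_0$
\begin{equation}\label{jet}
\Theta_n^{-1}\,\mathbf f(y_n)=\mathbf v_0(n)+\sum_{0<|j|\le j_0}\lambda_j^n\,\mathbf v_j(n)+\OO\big((C/j_0)^n\big).
\end{equation}

Let $\PP_D$ be the part of $\PP$ that is homogeneous of the highest degree $D$ in $\mathbf f$. With indeterminates $z_j$, $j\ne0$, expand
$$
\PP_D\Big(y_n,\ \mathbf v_0+\sum_{j\ne0}z_j\mathbf v_j\Big)=\sum_\nu C_\nu(n)\,z^\nu,\qquad C_\nu\in\mathbb K,
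$$
where $\nu$ runs over multi-indices of finite support. Some $C_\nu$ is nonzero, because $\PP_D\ne0$ and the $\mathbf v_j$ with $j\ne0$ contain a basis.

The numbers $|\lambda^\nu|=\prod_j|\lambda_j|^{\nu_j}$ are distinct, since $\epsilon$ is transcendental. Only finitely many of them exceed any given positive number, since $|\lambda_j|<1$ for $j\ne0$ and $\lambda_j\to0$ as $|j|\to\infty$. Among the $\nu$ with $C_\nu\ne0$, choose the one with the largest $|\lambda^\nu|$. Then choose $j_0$ so large that $\nu$ is supported in $|j|\le j_0$ and $C/j_0<|\lambda^\nu|$.

Substitute (\ref{jet}) into the differential equation and divide by $\Theta_n^D$. The parts of $\PP$ of lower degree are then smaller than any exponential in $n$. We are left with
$$
0=C_\nu(n)\,(\lambda^\nu)^n+\OO(\eta^n)\qquad\text{for some }0<\eta<|\lambda^\nu| .
$$
A nonzero element of $\mathbb K$ cannot decay exponentially along the integers, so this is impossible.
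\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS25} R.~Andreasson, R.J.~Berman and L.~Svensson, \emph{Gibbs polystability of Fano manifolds, stability thresholds and symmetry breaking}, preprint (2025).

\bibitem{Ap79} R.~Ap\'ery, \emph{Irrationalit\'e de $\zeta(2)$ et $\zeta(3)$}, Ast\'erisque \textbf{61} (1979), 11--13.

\bibitem{At70} M.F.~Atiyah, \emph{Resolution of singularities and division of distributions}, Comm. Pure Appl. Math. \textbf{23} (1970), 145--150.

\bibitem{Be93} W.~Beckner, \emph{Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality}, Ann. of Math. \textbf{138} (1993), 213--242.

\bibitem{CLMP92} E.~Caglioti, P.-L.~Lions, C.~Marchioro and M.~Pulvirenti, \emph{A special class of stationary flows for two-dimensional Euler equations: a statistical mechanics description}, Commun. Math. Phys. \textbf{143} (1992), 501--525.

\bibitem{Ca25} E.A.~Carlen, \emph{Stability for the logarithmic Hardy--Littlewood--Sobolev inequality with application to the Keller--Segel equation}, J. Funct. Anal. \textbf{288} (2025).

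\bibitem{CL92} E.A.~Carlen and M.~Loss, \emph{Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$}, Geom. Funct. Anal. \textbf{2} (1992), 90--104.

\bibitem{CKOP11} J.-L.~Clerc, T.~Kobayashi, B.~{\O}rsted and M.~Pevzner, \emph{Generalized Bernstein--Reznikov integrals}, Math. Ann. \textbf{349} (2011), 395--431.

\bibitem{DGIL94} P.~Di Francesco, M.~Gaudin, C.~Itzykson and F.~Lesage, \emph{Laughlin's wave functions, Coulomb gases and expansions of the discriminant}, Int. J. Mod. Phys. A \textbf{9} (1994), 4257--4351.

\bibitem{DE86} A.~Douady and C.J.~Earle, \emph{Conformally natural extension of homeomorphisms of the circle}, Acta Math. \textbf{157} (1986), 23--48.

\bibitem{KMST00} P.~Kalinay, P.~Marko\v s, L.~\v Samaj and I.~Trav\v enec, \emph{The sixth-moment sum rule for the pair correlations of the two-dimensional one-component plasma: exact result}, J. Stat. Phys. \textbf{98} (2000), 639--666.

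\bibitem{Ki93} M.K.-H.~Kiessling, \emph{Statistical mechanics of classical particles with logarithmic interactions}, Comm. Pure Appl. Math. \textbf{46} (1993), 27--56.

\bibitem{Ki00} M.K.-H.~Kiessling, \emph{Statistical mechanics approach to some problems in conformal geometry}, Physica A \textbf{279} (2000), 353--368.

\bibitem{LS91} F.~Loeser and C.~Sabbah, \emph{\'Equations aux diff\'erences finies et d\'eterminants d'int\'egrales de fonctions multiformes}, Comment. Math. Helv. \textbf{66} (1991), 458--503.

\bibitem{Ma88} Ph.A.~Martin, \emph{Sum rules in charged fluids}, Rev. Mod. Phys. \textbf{60} (1988), 1075--1127.

\bibitem{Os20} A.~Ostrowski, \emph{\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen}, Math. Z. \textbf{8} (1920), 241--298.

\bibitem{TF12} G.~T\'ellez and P.J.~Forrester, \emph{Expanded Vandermonde powers and sum rules for the two-dimensional one-component plasma}, J. Stat. Phys. \textbf{148} (2012), 824--855.

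\end{thebibliography}

\end{document}
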